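# Kendall's tau matrices with ties: a dichotomy for attainability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For continuous margins, the attainable Kendall's tau matrices form the cut polytope. We study prescribed margins with atoms. If each margin has finitely many atoms, every attainable matrix is attained by a patchwork of boundedly many extremal mixture copulas. The attainable set is then compact and semialgebraic, and attainability is decidable for rational data.

If $F$ is any distribution with infinitely many atoms, then $F$ together with two Bernoulli and two uniform margins gives an attainable set that is not semialgebraic. If the atoms of $F$ are also computable, as for a Poisson law with rational mean, there is a partial matrix with computable entries for which the sharp upper bound on a missing entry is not a computable number. This happens in a fixed large dimension, with four margins equal to $F$ and all others having at most two atoms. For the geometric law with parameter $1/2$, no algorithm decides which rational matrices are attainable with these margins.

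## 1. When the risks have ties

- A scenario generator for an insurer must handle claim counts, default indicators, losses that are often zero, and continuous returns.
- The margins are fitted first. Kendall's tau is then estimated for some pairs, elicited for others, and left open for the rest.
- Before simulating, we need to know whether these numbers are consistent and how much freedom they leave.

### The problem

Let $\boldsymbol X$ have margins $\boldsymbol F=(F_1,\dots,F_d)$, and let $\boldsymbol X^*$ be an independent copy. The Kendall matrix $P_\tau$ has entries
$$
\tau(X_i,X_j)=\mathrm E\{\operatorname{sign}(X_i-X_i^*)\operatorname{sign}(X_j-X_j^*)\},
$$
where $\operatorname{sign}0=0$. Its diagonal entries $\Pr(X_i\ne X_i^*)$ are fixed by the margins, so passing to the tie-corrected tau-b only rescales the entries. Write $\mathcal T(\boldsymbol F)$ for the set of Kendall matrices of random vectors with margins $\boldsymbol F$. We ask two questions.

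- Is $\mathcal T(\boldsymbol F)$ *semialgebraic*, that is, described by a finite Boolean combination of polynomial inequalities?
- Can we decide whether a matrix is attainable, and compute sharp bounds on its missing entries?

### What is known

McNeil, Nešlehová and Smith (2022) answered both questions for continuous margins. They showed that every concordance signature belongs to an extremal mixture copula. Hence $\mathcal T(\boldsymbol F)$ is the cut polytope, and linear programming gives the bounds. Hansen (2026) studies the volume of this polytope.

For Bernoulli margins, tau is twice the covariance, and the problem is again linear (see Huber and Marić, 2019). For other margins with atoms, bivariate bounds appear in Denuit and Lambert (2005), Nešlehová (2007), Denuit and Mesfioui (2017) and Perrone et al. (2022). We know of no general multivariate result. Other coefficients are treated by Devroye and Letac (2015), Hofert and Koike (2019), Wang et al. (2019) and Wang and Zhang (2026). Li (2023) proved undecidability for a different consistency problem, concerning conditional independence.

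### What is proved here

Both answers are positive if every margin has finitely many atoms (Theorem 1 and its corollary). This covers binary, ordinal and zero-inflated continuous variables in any combination.

The condition cannot be relaxed. Every law with infinitely many atoms, combined with suitable margins having at most two atoms, makes the first answer negative (Theorem 2). If its atoms are computable, it also produces a sharp bound that cannot be computed (Theorem 3).

## 2. Three basic observations

Take two independent points $\omega,\omega^*$ of the probability space. For a random variable $Z$, define the *kernels*
$$
s_Z=\operatorname{sign}\{Z(\omega)-Z(\omega^*)\},\qquad e_Z=1-s_Z^2 .
$$
Thus $e_Z$ indicates a tie. For a list $I$ of variables, $e_I$ is the product of their tie indicators. Put $\langle f,g\rangle=\mathrm E(fg)$. Statements about kernels and events are meant up to null sets.

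**(K1)** $P_\tau$ is the Gram matrix of the kernels $s_{X_i}$. A linear relation between these kernels therefore holds for every vector with the same Kendall matrix. Wang et al. (2019) use the analogous fact for Spearman's rho.

**(K2)** If $k$ takes values in $\{-1,0,1\}$ and $\langle k,s_V\rangle=\|k\|^2$, then $s_V=k$ wherever $k\neq0$.

In particular, suppose that $Z\sim F$, that $U$ is uniform, and that $\tau(Z,U)=\tau(Z,Z)$. Integrating over $\omega^*$ gives $F(Z-)\le U\le F(Z)$, so $Z=F^{-1}(U)$.

**(K3)** For any $Z\sim F$ and any continuous $V$, there is a uniform variable $[Z,V]$ with
$$
s_{[Z,V]}=s_Z+e_Zs_V .
$$
Indeed, take the probability transform of $F(Z-)+\{F(Z)-F(Z-)\}h(V)$, where $h$ increases strictly from $\mathbb R$ into $(0,1)$. This is a variant of the distributional transform (Rüschendorf, 2009). We write $[Z_1,Z_2,V]=[Z_1,[Z_2,V]]$, and so on.

The *atom intervals* of $F$ are the nonempty intervals $(F(z-),F(z)]$. Two values of $F^{-1}(U)$ tie exactly when the two values of $U$ fall in the same atom interval.

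## 3. Patchworks of extremal mixtures

Let $w$ be a law on $\{-1,1\}^d$ with $w(\boldsymbol s)=w(-\boldsymbol s)$. Let $\boldsymbol S\sim w$ be independent of $V$, which is uniform on $(0,1/2)$. The law of $\boldsymbol U=\frac12\boldsymbol 1+V\boldsymbol S$ is an *extremal mixture*. As in McNeil et al. (2022), $\operatorname{sign}(\boldsymbol U-\boldsymbol U^*)$ has law $w$, because it equals $\boldsymbol S$ if $V>V^*$ and $-\boldsymbol S^*$ otherwise.

With ties, we must also know where the two points fall. Cut the $i$th axis into $m_i$ intervals, called *slabs*. Their products are the *boxes* of a grid. The *grid signature* of a copula $C$ is the array
$$
\pi_C(R,R',\boldsymbol s)=\Pr\{\boldsymbol U\in R,\ \boldsymbol U^*\in R',\ \operatorname{sign}(\boldsymbol U-\boldsymbol U^*)=\boldsymbol s\},
$$
where $R,R'$ are boxes and $\boldsymbol U,\boldsymbol U^*\sim C$ are independent.

A *patchwork* with $n$ pieces is built from $n$ cubes with sides $q_1,\dots,q_n$. Each cube lies in one box, and on every axis the projections of the cubes partition $(0,1]$. The $j$th cube receives mass $q_j$, spread as a rescaled extremal mixture. The result is a copula.

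> **Theorem 1: Grid signatures of arbitrary copulas.** Put $\nu=\prod_i(m_i+1)$ and $N=\nu^{2^{d-1}}\prod_i m_i$. Every $d$-dimensional copula has the same grid signature as a patchwork with at most $N$ pieces. The set of all grid signatures is compact and semialgebraic.

### Why it holds

We shift mass between points, as do Motzkin and Straus (1965) for graphs and Schreyer et al. (2017) for shuffles. Here many quadratic quantities must be preserved at once. Along a monotone chain, all second-order changes have the same sign, and the extremal mixtures can absorb them.

*Proof.* A *skeleton* consists of points $\boldsymbol y_1,\dots,\boldsymbol y_n\in(0,1)^d$ with distinct coordinates on each axis, a probability vector $\boldsymbol q$, and a symmetric law $w_R$ on $\{-1,1\}^d$ for each box $R$. Its array is
$$
\pi(R,R',\boldsymbol s)=Q_{\boldsymbol q}(R,R',\boldsymbol s)+\mathbf 1\{R=R'\}\,w_R(\boldsymbol s)\sum_{\boldsymbol y_j\in R}q_j^2, \tag{1}
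$$
where
$$
Q_{\boldsymbol q}(R,R',\boldsymbol s)=\sum_{j\ne k}q_jq_k\mathbf 1\{\boldsymbol y_j\in R,\ \boldsymbol y_k\in R',\ \operatorname{sign}(\boldsymbol y_j-\boldsymbol y_k)=\boldsymbol s\}.
$$
Summing (1) over $R'$ and $\boldsymbol s$ gives the total weight in $R$.

Let $\mathcal S_N$ be the set of arrays of skeletons with at most $N$ points. There are finitely many ways to assign these points to boxes and order them on the axes. For each, (1) is a polynomial map on a compact polytope. Thus $\mathcal S_N$ is compact, and it is semialgebraic by the Tarski–Seidenberg theorem (Bochnak et al., 1998).

We first show that the array of every skeleton lies in $\mathcal S_N$. Discard points of weight zero, and suppose that a box $R$ contains more than $\nu^{2^{d-1}}$ points.

*Finding a chain.* For each $\boldsymbol s$ with $s_1=1$, the relation $\operatorname{sign}(\boldsymbol y_j-\boldsymbol y_k)=\boldsymbol s$ is a strict partial order. Any two points are comparable in one of these $2^{d-1}$ orders. Label each point of $R$ by the lengths of the longest chains in $R$ ending at it, one for each order. Distinct points get distinct labels. Hence some order, say that of $\boldsymbol s^0$, has a chain of $\nu+1$ points. This is the usual proof of the theorem of Erdős and Szekeres (1935).

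*Choosing a direction.* We seek $\boldsymbol v\neq\boldsymbol 0$, supported on the chain, such that $\sum v_j=0$ and the term linear in $t$ vanishes in every entry of $Q_{\boldsymbol q+t\boldsymbol v}$.

Only entries involving $R$ can change. Since $Q(R,R',\boldsymbol s)=Q(R',R,-\boldsymbol s)$, it suffices to treat those whose first box is $R$. On axis $i$, either $R'$ uses one of the other $m_i-1$ slabs, which fixes $s_i$, or it uses the same slab, which leaves two signs. So at most $\nu$ pairs $(R',\boldsymbol s)$ can occur. When $R'=R$, the signs $\boldsymbol s$ and $-\boldsymbol s$ give the same equation. Including $\sum v_j=0$, we have at most $\nu$ homogeneous equations in $\nu+1$ unknowns, so $\boldsymbol v$ exists.

*Removing a point.* The coefficient of $t^2$ vanishes except in the entries $(R,R,\pm\boldsymbol s^0)$, where it equals
$$
\sum_{j<k}v_jv_k=-\tfrac12\sum_jv_j^2<0 .
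$$
Increase $t$ until a coordinate of $\boldsymbol q'=\boldsymbol q+t\boldsymbol v$ first becomes zero. The differences $\pi(R,R,\boldsymbol s)-Q_{\boldsymbol q'}(R,R,\boldsymbol s)$ are nonnegative and symmetric in $\boldsymbol s$. The total weight in $R$ has not changed, so they sum to $\sum_{\boldsymbol y_j\in R}(q_j')^2$. Normalize them to obtain a new $w_R$. The new skeleton has the same array and fewer points. Repeating the step leaves at most $N$ points.

*Passing to a copula.* Use a sample of size $n$ from $C$ as a skeleton, with equal weights and any $w_R$. The last term of (1) is at most $1/n$. By the strong law for U-statistics, the arrays converge almost surely to $\pi_C$. Hence $\pi_C\in\mathcal S_N$.

Take a skeleton with array $\pi_C$ and at most $N$ points, all of positive weight. The weight in each slab equals the length of that slab. On each axis, lay out consecutive intervals of lengths $q_j$ in the order of the points $\boldsymbol y_j$. The $j$th resulting cube lies in the box of $\boldsymbol y_j$. Fill it with the extremal mixture given by the law $w_R$ of that box. This patchwork has grid signature (1).

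The same construction applies to any member of $\mathcal S_N$ with the correct slab weights. The set of grid signatures is therefore the intersection of $\mathcal S_N$ with an affine subspace. ∎

### Margins with finitely many atoms

> **Corollary: Attainability with finitely many atoms.** Suppose that each $F_i$ has finitely many atoms. Cut the $i$th axis at the endpoints of its atom intervals.
>
> (a) Every attainable law of $\operatorname{sign}(\boldsymbol X-\boldsymbol X^*)$ on $\{-1,0,1\}^d$ is attained by a patchwork copula with at most $N$ pieces. The set of these laws and the set $\mathcal T(\boldsymbol F)$ are compact and semialgebraic.
>
> (b) The range of a missing entry is a finite union of compact intervals. Their endpoints are algebraic over the field generated by the cut points and the prescribed entries. They are computable numbers whenever those data are.
>
> (c) For rational cut points and entries, an algorithm decides whether a full or partial matrix is attainable.

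*Proof.* By Sklar's theorem, we may write $X_i=F_i^{-1}(U_i)$. The sign of $X_i-X_i^*$ is zero if $U_i,U_i^*$ share an atom interval, and equals that of $U_i-U_i^*$ otherwise. So the law in (a) and $P_\tau$ are linear functions of the grid signature.

The proof of Theorem 1 gives an explicit first-order formula for the set of grid signatures, with the cut points as its only parameters. Tarski's quantifier elimination yields (b) and (c). For the last claim in (b), recall that the computable reals form a real closed field (Rice, 1954). ∎

Extra cut points may be added. The same conclusions thus hold if finitely many values of the copula are also prescribed, such as Blomqvist's betas or joint exceedance probabilities of continuous components.

## 4. One margin with infinitely many atoms

Write $\mathrm{Ber}$ for the fair Bernoulli law and $\mathrm{Unif}$ for the standard uniform law.

> **Theorem 2: The dichotomy in dimension five.** For any distribution $F$, the set $\mathcal T(F,\mathrm{Ber},\mathrm{Ber},\mathrm{Unif},\mathrm{Unif})$ is semialgebraic if and only if $F$ has finitely many atoms.

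*Proof.* Sufficiency follows from the corollary. For necessity, call the variables $(X,B_1,B_2,U,W)$ and impose the linear constraints
$$
\tau(X,U)=\tau(X,X),\qquad \tau(B_1,U)=\tau(B_2,W)=\tfrac12,
$$
$$
\tau(W,U)-\tau(B_2,U)=\tfrac12,\qquad \tau(W,U)-\tau(W,B_1)=\tfrac12 .
$$
By (K2), the first line gives $X=F^{-1}(U)$ and $B_1=\mathbf 1\{U>1/2\}$. It also gives $|s_W-s_{B_2}|=e_{B_2}$. The next constraint then forces $s_W=s_{B_2}+e_{B_2}s_U$.

Since $s_U-s_{B_1}=e_{B_1}s_U$, the last constraint says that $s_W=s_U$ whenever $B_1$ ties. So $B_2$ is nondecreasing in $U$ on each half of $(0,1]$. That is,
$$
B_2=\mathbf 1\{U\in D_a\},\qquad D_a=(a,\tfrac12]\cup(1-a,1],
$$
for some $a\in[0,1/2]$. Conversely, every such $a$ is feasible, with $W=[B_2,U]$.

Let $I$ run over the atom intervals of $F$, and put $\psi(a)=\sum_I|I\cap D_a|\,|I\setminus D_a|$. Then $\tau(B_1,B_2)=2a-1/2$, and
$$
\tau(W,X)-\tau(B_2,X)=\Pr(B_2=B_2^*,\,X\ne X^*)=\tfrac12-\sum_I|I|^2+2\psi(a).
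$$
If the attainable set is semialgebraic, so is the graph of $\psi$.

At most one atom interval has $1/2$ in its interior. Its contribution to $\psi$ is piecewise quadratic with finitely many pieces, and we subtract it. What remains is $\phi(a)+\phi(1-a)$, where $\phi(u)=(u-l)(r-u)$ on each remaining atom interval $(l,r]$ and $\phi=0$ elsewhere.

Let $u\notin\{0,1/2,1\}$ be an endpoint of one of these intervals. Then $\phi\ge0$, $\phi(u)=0$, and $\phi$ grows linearly on one side of $u$. So $\phi$ is not differentiable at $u$. There are two cases.

- If $1-u$ is interior to one of the intervals, then $\phi(1-\cdot)$ is smooth at $u$.
- Otherwise $\phi+\phi(1-\cdot)$ has a minimum at $u$ and grows linearly on one side.

In both cases the sum is not differentiable at $u$. It is symmetric about $1/2$, so infinitely many atoms give infinitely many such points in $(0,1/2)$. A semialgebraic function of one variable has only finitely many. ∎

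**Illustration.** Let $F$ be a zero-inflated continuous law on $[0,\infty)$ with mass $p\in(0,1/2]$ at zero. Then $\psi(a)=a(p-a)^+$. A linear image of a slice of the attainable set is the graph of this function, so the attainable set is not even convex.

## 5. A bound that cannot be computed

Let $F$ have infinitely many atoms $z_0,z_1,\dots$, listed so that their masses satisfy $p_0\ge p_1\ge\cdots$. We say that $F$ has *computable atoms* if $F(z_k-)$ and $F(z_k)$ are computable sequences of reals and $\sum p_k$ is computable. Poisson and negative binomial laws with rational parameters are examples.

Fix a recursively enumerable, undecidable set $H\subset\{2,3,\dots\}$. In the manner of Specker (1949), put
$$
\alpha=\sum_{m\ge2,\ m\notin H}p_m^2 .
$$

> **Theorem 3: Uncomputable bounds and undecidable attainability.** There is a dimension $d$ with the following property. For every $F$ with infinitely many atoms, there are margins $\boldsymbol F=(F,F,F,F,F_5,\dots,F_d)$, where $F_5,\dots,F_d$ have at most two atoms each, and symmetric matrices $P_0,P_1$ such that:
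>
> (a) $P_0+tP_1\in\mathcal T(\boldsymbol F)$ whenever $t=\sum_{m\in J}p_m^2$ with $J\subseteq\{2,3,\dots\}\setminus H$. It is not attainable for any $t>\alpha$.
>
> (b) Prescribe the entries of $P_0$ wherever $P_1$ vanishes, and leave the others missing. One missing entry has sharp upper bound $c_0+c_1\alpha$, where $c_0$ and $c_1>0$ are the corresponding entries of $P_0$ and $P_1$.
>
> (c) If $F$ has computable atoms, then $P_0$, $P_1$ and the atom intervals of $F_5,\dots,F_d$ are computable, but the bound in (b) is not.
>
> (d) If $F$ gives mass $2^{-k-1}$ to each integer $k\ge0$, these data are rational. No algorithm then decides whether a rational matrix belongs to $\mathcal T(\boldsymbol F)$.

The proof has five steps. The four copies of $F$ are used to force an infinite quadrant inside the probability space. Continuous variables then order small groups of its sites, and transitivity of these orders checks a computation. A sign symmetry hides the computation from the matrix, apart from the number $t$.

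### Step 1: A computation written on edges

The *cells* are the pairs $(m,n)$ of integers with $m\ge1$ and $n\ge0$. Take a finite set of *classes*, split into two sides $\Lambda_A$ and $\Lambda_B$. A *site* is a cell together with a class. We partition the sites into *clusters* in three ways.

- **Kind 0:** all sites of one cell.
- **Kind 1:** the $\Lambda_B$-sites of $(m,n)$ and the $\Lambda_A$-sites of $(m+1,n)$.
- **Kind 2:** the $\Lambda_B$-sites of $(m,n)$ and the $\Lambda_A$-sites of $(m,n+1)$.

At the boundary, the leftover $\Lambda_A$-sites of a cell form their own cluster.

An *edge* is a pair of distinct sites in a common cluster. Its *type* is its pair of classes, together with the kind if the classes are on different sides. A *letter* $\ell$ is attached to an edge type. It stands for an unknown antisymmetric function $x_\ell(u,v)\in\{-1,1\}$ on the edges of that type.

A *clause* specifies a kind, three distinct classes, letters $\ell,\ell',\ell''$ on the sides of the resulting triangle, and signs $\sigma,\sigma',\sigma''$. Whenever a cluster of that kind contains sites $u,v,w$ of those classes, it requires
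$$
\mathrm{NAE}\{\sigma x_\ell(u,v),\ \sigma'x_{\ell'}(v,w),\ \sigma''x_{\ell''}(w,u)\}.
$$
Here NAE means "not all equal". Equivalently, the three signs are the comparisons in some linear order of $u,v,w$. A *solution* is a choice of the $x_\ell$ that satisfies all clauses.

> **Lemma 1: Encoding the set $H$.** There is a finite system of classes, letters and clauses, with $|\Lambda_A|=|\Lambda_B|$, that has the following properties. Every edge type carries one letter, except for two types within $\Lambda_B$, which carry $\ell_0,\ell_0'$ and $\ell_1,\ell_1'$ respectively. Call a cell *$i$-marked* if $\ell_i$ and $\ell_i'$ agree on its edge of that type.
>
> (a) In a solution, only the cell $(1,0)$ can be 0-marked.
>
> (b) Among solutions in which it is 0-marked, the possible sets of 1-marked cells are exactly the sets $J\times\{0\}$ with $J\subseteq\{2,3,\dots\}\setminus H$.

*Proof.* We use the classical encoding of computations by tiles (see Robinson, 1971), followed by the reduction to not-all-equal conditions (see Schaefer, 1978).

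*From a machine to tiles.* Take a deterministic Turing machine with tape positions $1,2,\dots$. It starts in state $q_0$ at position 1. That position alone holds an end marker $\triangleright$, which the machine never changes or moves left from. The other positions initially hold arbitrary bits. Using extra tracks as workspace, the machine enumerates $H$ and halts if it finds $m\in H$ whose input bit is 1.

List the colours of a tile as (left, right, bottom, top). For states $q$ and tape symbols $c$, use the following tiles:

- a corner tile $(!,*,\bot,(q_0,\triangleright))$ and input tiles $(*,*,\bot,0)$, $(*,*,\bot,1)$;
- copying tiles $(\circ,\circ,c,c)$;
- $(\circ,q'R,(q,c),c')$ for each instruction $(q,c)\mapsto(q',c',R)$, and $(q'L,\circ,(q,c),c')$ for each instruction $(q,c)\mapsto(q',c',L)$;
- receiving tiles $(\circ,qL,c,(q,c))$, and $(qR,\circ,c,(q,c))$ for $c\ne\triangleright$.

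In a tiling of the cells, touching colours must match. The corner tile can then occur only at $(1,0)$, and input tiles only in row 0. If the corner occurs, the rest of row 0 consists of input tiles. By induction, the top of row $n$ is the configuration at time $n$. A halting state has no instruction, so such tilings correspond exactly to inputs on which the machine runs forever.

*From tiles to NAE conditions.* Give each cell variables $y_0,y_1,\dots\in\{-1,1\}$. Let the products $y_0y_j$ encode its tile, its four colours, and two indicators. These equal $+1$ for the corner tile and for the input tile with bit 1, respectively.

With auxiliary variables, validity of this encoding is a conjunction of disjunctions of three literals. The disjunction of the literals $\sigma_jy_0y_j$, $j=1,2,3$, holds if and only if some further sign $y$ satisfies
$$
\mathrm{NAE}(\sigma_1y_1,\sigma_2y_2,y)\quad\text{and}\quad\mathrm{NAE}(-y,\sigma_3y_3,-y_0).
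$$
Require $y_0$ to agree in neighbouring cells. Matching of colours then amounts to equalities between variables of neighbouring cells.

*From NAE conditions to clauses.* Give each variable two private ordered pairs of classes, one on each side, whose letters are to carry its value. Give each NAE condition a private triple in $\Lambda_B$ with the corresponding clause. Give each of the two indicators a further private pair in $\Lambda_B$ with two letters, which are to carry $y_0$ and the indicator's variable.

It remains to impose equalities $x_\ell(u,v)=x_{\ell'}(u',v')$ between disjoint edges in a common cluster. We equate each of the two with the letter on $(v,u')$. Different equalities use different intermediate edge types, because the classes are private. An equality $x=x'$ between two sides of a triangle is imposed by the two clauses
$$
\mathrm{NAE}(x,-x',x''),\qquad \mathrm{NAE}(x,-x',-x''),
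$$
which leave the third side $x''$ unrestricted. Finally, add unused classes to balance the two sides. ∎

### Step 2: A base vector and what its matrix records

Put $K=|\Lambda_A|$ and $\varepsilon=1/10$. We build a probability space from the following disjoint events, and define $X_1,\dots,X_4$ on them.

| Event | Probability | $(X_1,X_2,X_3,X_4)$ |
|---|---|---|
| each $\Lambda_A$-site of $(m,n)$ | $\varepsilon p_{m+n}2^{-n}/K$ | $(z_{m+n},z_m,z_{m+n-1},z_{m-1})$ |
| each $\Lambda_B$-site of $(m,n)$ | $\varepsilon p_{m+n}2^{-n}/K$ | $(z_{m+n},z_m,z_{m+n},z_m)$ |
| $O_n$, $n\ge0$ | $\varepsilon p_n2^{-n}$ | $(z_n,z_0,z_n,z_0)$ |
| $D_k$, $k\ge0$ | $\varepsilon(p_k-p_{k+1})$ | $(z_k,z_k,z_k,z_k)$ |

Since the $p_k$ are nonincreasing, the table assigns mass at most $5\varepsilon p_k=p_k/2$ to $\{X_i=z_k\}$. On the remainder of the space, take the $X_i$ conditionally independent, with the laws that make $X_i\sim F$.

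Let $S_a$ be the union of the sites of class $a$, and put
$$
O=\bigcup_nO_n,\qquad D=\bigcup_kD_k,\qquad A=\bigcup_{a\in\Lambda_A}S_a,\qquad B=O\cup\bigcup_{a\in\Lambda_B}S_a .
$$
Let $\Delta$ be the part of $A\cup B$ where $n=0$. The events $S_a,O,D,\Delta$ generate a finite algebra $\mathcal A$.

Add a fair bit $\lambda$, called the *layer*, and a uniform variable $U$. They are independent of each other and of everything above. Define:

- $Z_S=U\mathbf 1_{S^c}$ for each nonempty proper $S\in\mathcal A$;
- $V=[\xi,U]$, where $\xi=2(m+n)+\mathbf 1_B$ on $A\cup B$, with $m=0$ on $O$, and $\xi=0$ elsewhere.

Call $X_1,\dots,X_4,\lambda,V$ and the $Z_S$ the *primary* variables, and let $r$ be their number. The *base vector* consists of the primary variables and all variables obtained from $U$ by at most $r+1$ operations $Y\mapsto[Z,\pm Y]$ with $Z$ primary, including $U$ itself.

We call this construction the *model*. A *realization* is any random vector with the same margins and Kendall matrix, and we keep the names of the coordinates. A *base kernel* is a linear combination of kernels $e_Is_U$ and $e_Is_Z$, where $Z$ is primary and $I$ is a list of primary variables.

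> **Lemma 2: What carries over from the model.** In every realization:
>
> (a) Each base kernel is the same linear combination of coordinate kernels as in the model.
>
> (b) The events $\{Z_S=0\}$ form a copy of $\mathcal A$ with the same probabilities. We denote them again by $S$.
>
> (c) The numbers $\mathrm E(\mathbf 1_{S\times S'}e_I)$ are as in the model. For disjoint $S,S'$, so are the numbers $\mathrm E(\mathbf 1_{S\times S'}e_Is_V)$.

*Proof.* (a) Consider coordinates $Y,Y_+,Y_-$ with $Y_\pm=[Z,\pm Y]$ in the model. By (K1), $s_{Y_+}+s_{Y_-}=2s_Z$ in the realization. Hence $h=(s_{Y_+}-s_{Y_-})/2$ satisfies $|h|=e_Z$. The identity $\langle h,s_Y\rangle=\|h\|^2$ also carries over, so $h=e_Zs_Y$ by (K2). Thus $s_{Y_\pm}=s_Z\pm e_Zs_Y$.

Iterating expresses $e_Is_U$ and $e_Is_{[Z,U]}$ through the coordinate kernels. It remains to note that $e_Is_Z=e_Is_{[Z,U]}-e_Ie_Zs_U$.

(b) By (a), each $\mathrm E(e_I)=\|e_Is_U\|^2$ is as in the model. This includes $\mathrm E(e_{Z_S}e_{Z_{S'}})=\Pr(Z_S=Z_{S'}=0)^2$. The events belonging to the minimal nonempty sets of $\mathcal A$ therefore partition the space, and the others are the appropriate unions.

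(c) We have $\mathbf 1_{S\times S}=e_{Z_S}$, or $1$ if $S$ is the whole space. For disjoint nonempty $S,S'$, put
$$
k=\mathbf 1_{(S\cup S')^2}-\mathbf 1_{S^2}-\mathbf 1_{(S')^2}=\mathbf 1_{S\times S'}+\mathbf 1_{S'\times S}.
$$
Then
$$
\mathrm E(ke_I)=2\mathrm E(\mathbf 1_{S\times S'}e_I),\qquad \langle ke_Is_V,s_{Z_S}\rangle=-2\mathrm E(\mathbf 1_{S\times S'}e_Is_V).
$$
Both left sides are determined by (a). Additivity gives the first claim for arbitrary $S,S'$. ∎

### Step 3: The quadrant is forced

> **Lemma 3: Rigidity.** In every realization, each $S_a$ splits into events indexed by the sites of class $a$. They have the same probabilities as in the model and are halved by $\lambda$. The variables $X_1,\dots,X_4$ are constant on each site, and tie between sites exactly as in the model.

*Proof.* Write $e_i=e_{X_i}$. The following statements about a pair of points hold in the model. By Lemma 2(c) and inclusion–exclusion, they hold in the realization.

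- **(T1)** If both are in $A$, or both are in $B$, then $e_1=e_3$ and $e_2=e_4$.
- **(T2)** If both are in $\Delta$, then $e_1=e_2$ and $e_3=e_4$.
- **(T3)** Suppose both are in $A\cup B$. If $e_1=e_2=1$, both or neither lie in $\Delta$. If one lies in $O$, then $e_2=1$ exactly when the other does too.
- **(T4)** On $A\times B$, $e_1=1$ implies $s_V=-1$, and $e_3=1$ implies $s_V=1$.

Linear identities between point masses also carry over, because
$$
\sum_z\Big\{\sum_jc_j\Pr(S_j,\boldsymbol X_I=z)\Big\}^2=\sum_{j,k}c_jc_k\,\mathrm E(\mathbf 1_{S_j\times S_k}e_I)
$$
for any $S_j\in\mathcal A$. Reading them from the table, we obtain, for every $z$,
$$
\Pr(B\cap\Delta,X_1=z)=\varepsilon\Pr(X_1=z), \tag{2}
$$
$$
\Pr(B\cap\Delta,X_3=z)=\Pr(A\cap\Delta,X_3=z)+\Pr(D,X_3=z), \tag{3}
$$
$$
\Pr\{A,(X_1,X_4)=z\}=2\Pr\{B\setminus\Delta,(X_1,X_4)=z\}. \tag{4}
$$
Likewise, the event $S_a\cap\{(X_1,X_2)=z\}$ has the same probability for all classes $a$. It is halved by $\lambda$. Indeed, $\mathrm E\{\mathbf 1_{S_a\times S_a}e_1e_2(2e_\lambda-1)\}=0$, and this is the sum over $z$ of the squared differences between the two layers.

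Call a nonnull event $(A\cup B)\cap\{(X_1,X_2)=z\}$ a *block*. Its *weight* is the probability of its $B$-part. By (T3), a block lies wholly inside or outside each of $\Delta$ and $O$. Outside $O$, its $A$-part and $B$-part are equally likely. All weights are therefore positive.

*The bottom row.* By (2) and (T2), the blocks in $\Delta$ correspond bijectively to the atoms of $F$. Their weights are the numbers $\varepsilon p_k$. By (T2) and (T3), at most one of them lies in $O$.

Let $c\subset\Delta$ be a block outside $O$. By (T1), $X_3$ is constant on its $A$-part. By (3) and (T1), the same value is taken on the $B$-part of a unique block $c^-\subset\Delta$, whose weight is at least that of $c$. The map $c\mapsto c^-$ is injective by (T1).

By (T4), $V$ is smaller on the $B$-part of $c^-$ than on the $A$-part of $c$, and smaller there than on the $B$-part of $c$. So the map has no cycles. Its iterates are distinct blocks of nondecreasing positive weight, and must therefore end at the block in $O$.

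Injectivity now shows that the blocks in $\Delta$ form one sequence $c_0,c_1,\dots$, with $c_0\subset O$ and $c_k^-=c_{k-1}$. Its weights are nonincreasing, so $c_k$ has weight $\varepsilon p_k$.

Let $(u_k,v_k)$ be the value of $(X_1,X_2)$ on $c_k$, and let $(u_k',v_k')$ be that of $(X_3,X_4)$ on its $B$-part. By (T1) and (T2), each of these four sequences has distinct terms, and
$$
\begin{aligned}
\text{on }B:&\quad X_1=u_k\iff X_3=u_k', &X_2&=v_k\iff X_4=v_k' &&(k\ge0),\\
\text{on }A:&\quad X_1=u_k\iff X_3=u_{k-1}', &X_2&=v_k\iff X_4=v_{k-1}' &&(k\ge1).
\end{aligned} \tag{5}
$$

*The other rows.* Suppose that $(u_k,v_m)$ is a block, with $1\le m\le k$. It lies outside $O$ by (T3). Apply (4) with $z=(u_k,v'_{m-1})$. By (5), $(u_k,v_{m-1})$ is a block of half the weight.

Starting from $m=k$, we obtain blocks $(u_{m+n},v_m)$ of weight $\varepsilon p_{m+n}2^{-n}$ for all $m,n\ge0$. Their total probability equals $\Pr(A\cup B)$, as in the model, so they exhaust $A\cup B$. The sites are their intersections with the $S_a$ for $m\geq1$, and (5) gives the ties. ∎

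In every realization, the clusters of kinds 0, 1 and 2 are thus the tie classes among sites of $(X_1,X_2)$, $(X_3,X_4)$ and $(X_3,X_2)$, respectively.

### Step 4: Orders that check the computation

Let $\gamma$ be a letter or a clause, and let $S$ be the union of the events $S_a$ over its two or three classes. Let $(X_i,X_j)$ be the pair defining its kind, using kind 0 for a letter within one side.

Let $E_\gamma$ be the set of pairs of points that lie in the same layer and the same cluster, at distinct sites of $S$. Its indicator is $(e_{Z_S}-\sum_ae_{Z_{S_a}})e_\lambda e_ie_j$, where $a$ runs over the classes of $\gamma$. Hence
$$
b_\gamma=s_{[Z_S,\lambda,X_i,X_j,U]}-\mathbf 1_{E_\gamma}s_U
$$
is a base kernel. In every realization, it is zero on $E_\gamma$ and $\pm1$ elsewhere.

We append to the base vector one uniform coordinate $W_\gamma$ for each $\gamma$, and write $g_\gamma=s_{W_\gamma}-b_\gamma$. This fixes the margins $\boldsymbol F$. The dimension $d$ does not depend on $F$.

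**From a solution to a matrix.** Take a solution $x$ in which $(1,0)$ is 0-marked. In the model, set
$$
W_\gamma=[Z_S,\lambda,X_i,X_j,\rho_\gamma,U],
$$
where $\rho_\gamma$ ranks the sites of $S$ within each cluster and is zero off $S$. In layer 0, the ranking follows the letter, or the three signed letters of the clause. For three sites this is possible because the clause is satisfied. In layer 1, the ranking is reversed.

For a letter $\ell$, the kernel $g_\ell$ equals $(-1)^\lambda x_\ell$ on $E_\ell$ and zero elsewhere. For every $\gamma$,
$$
\langle s_{W_\gamma},b_\gamma\rangle=\|b_\gamma\|^2, \tag{6}
$$
and for every clause,
$$
g_\gamma=\sigma g_\ell+\sigma'g_{\ell'}+\sigma''g_{\ell''}. \tag{7}
$$

Switching the layers of both points changes the sign of $g_\ell$. On pairs in the same layer, it leaves all base kernels unchanged. So $g_\ell$ is orthogonal to every base kernel. Moreover, $\|g_\ell\|^2=\Pr(E_\ell)$, and letters on different edge types have disjoint supports.

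For the two doubled types, put $\theta=(\varepsilon/K)^2$. The part of $E_{\ell_i}$ in cell $(m,n)$ has probability $\theta p_{m+n}^24^{-n}$. Therefore
$$
\langle g_{\ell_i},g_{\ell_i'}\rangle=2\theta f_i(x)-\Pr(E_{\ell_i}),\qquad
f_i(x)=\sum_{(m,n)\ i\text{-marked}}p_{m+n}^24^{-n}. \tag{8}
$$
By Lemma 1, $f_0(x)=p_1^2$ and $f_1(x)=t=\sum_{m\in J}p_m^2$.

These relations determine the whole Kendall matrix, and it has the form $P_0+tP_1$. Here $P_0$ is the matrix obtained for $J=\emptyset$. The matrix $P_1$ vanishes except at pairs $(W_\gamma,W_{\gamma'})$ in which one index involves $\ell_1$ and the other involves $\ell_1'$. There it equals $\pm2\theta$. At $(W_{\ell_1},W_{\ell_1'})$ it equals $c_1=2\theta$; let $c_0$ be the entry of $P_0$ at this position.

This proves the first part of (a), and shows that the value $c_0+c_1\alpha$ is attained.

**From a matrix to solutions.** Now take any vector with margins $\boldsymbol F$ whose Kendall matrix agrees with $P_0$ wherever $P_1$ vanishes. Its base part is a realization, so Lemmas 2 and 3 apply.

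No clause contains both $\ell_1$ and $\ell_1'$. Hence (6), (7), the orthogonality to base kernels, and the value of $\langle g_{\ell_0},g_{\ell_0'}\rangle$ involve only prescribed entries, and they carry over. By (6) and (K2), $g_\gamma=s_{W_\gamma}\mathbf 1_{E_\gamma}$.

Fix a layer $h\in\{0,1\}$. Independently for each site $u$, draw a point $\omega_u$ from the conditional law on that site and layer. There are countably many pairs of distinct sites, so almost surely all our kernel identities hold at all these pairs of points. Define
$$
x^h_\ell(u,v)=g_\ell(\omega_u,\omega_v).
$$
By (7), the three signs in a clause $\gamma$ are the cyclic comparisons of the three real numbers $W_\gamma(\omega_u)$, $W_\gamma(\omega_v)$ and $W_\gamma(\omega_w)$. They cannot all be equal. Thus $x^h$ is almost surely a solution.

The sites have the same probabilities as in the model, so the computation behind (8) gives
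$$
\langle g_{\ell_i},g_{\ell_i'}\rangle=\theta\,\mathrm E\{f_i(x^0)+f_i(x^1)\}-\Pr(E_{\ell_i}).
$$
For $i=0$, the expectation must equal $2p_1^2$. By Lemma 1(a), $f_0$ takes only the values $0$ and $p_1^2$. So $(1,0)$ is almost surely 0-marked in both solutions. Lemma 1(b) then gives $f_1(x^h)\le\alpha$, and hence
$$
\tau(W_{\ell_1},W_{\ell_1'})\le c_0+c_1\alpha .
$$
This proves (b) and the rest of (a).

### Step 5: Computability

The matrix $P_1$ is rational. The entries of $P_0$ and the probabilities $\Pr(S)$ are rational linear combinations of $p_1^2$ and of probabilities of sign patterns of the primary variables and $U$ in the model.

*Proof of (c).* On the remainder of the space, write $X_i=F^{-1}(U_i)$ with conditionally independent $U_i$. Their densities can be taken constant on each atom interval and on the complement of all atom intervals. Ignoring the atoms beyond $z_k$ changes each pattern probability by at most a fixed constant times $\sum_{j>k}p_j$. What is left involves finitely many events of the table and step densities with computable data. So all these probabilities are computable.

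Suppose that $\alpha$ were computable. Then so would be $\beta=\sum_{m\in H}p_m^2$. Given $m\ge2$, enumerate $H$ until the corresponding partial sum is seen to exceed $\beta-p_m^2$. Then $m\in H$ if and only if $m$ has appeared. This would decide $H$, a contradiction.

*Proof of (d).* For the geometric law, $z_k=k$, and a site of $(m,n)$ has probability equal to a rational constant times $2^{-m}4^{-n}$. On the remainder, the conditional probability of $X_i=k$ is a fixed rational linear combination of $2^{-k}$, $4^{-k}$ and $\mathbf 1\{k=0\}$. Also, $s_U$ is an independent fair sign.

Each pattern probability is therefore a finite rational combination of sums $\sum r_1^{k_1}\cdots r_j^{k_j}$. Here the $r_i\in(0,1)$ are rational, and $\boldsymbol k$ runs over the integer points of a rational polyhedron in the nonnegative orthant. Such sums are rational, because the generating function of these points is a rational function over $\mathbb Q$ (Barvinok, 2002, Chapter VIII).

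Suppose that attainability were decidable. We decide $H$ by induction on $m$. Knowing $J=\{2,\dots,m-1\}\setminus H$, test the rational matrix $P_0+tP_1$ with
$$
t=\sum_{k\in J}p_k^2+p_m^2 .
$$
If $m\notin H$, it is attainable by (a). If $m\in H$, then $\alpha\le\sum_{k\in J}p_k^2+p_m^2/3<t$, so it is not. This contradiction completes the proof of Theorem 3. ∎

## 6. What this means in practice

- The procedure for finitely many atoms is exact, but the bound $N$ is doubly exponential in $d$. We make no claim of efficiency.
- Theorem 3 concerns exactly prescribed entries in a large dimension. Approximation remains possible. Replace all but finitely many atoms of $F_i$ by continuous pieces, and let $\delta_i$ be the sum of their squared masses. For a fixed copula, $s_{X_i}$ changes only on ties at these atoms. So $\tau(X_i,X_j)$ changes by at most $\delta_i+\delta_j$, and the corollary applies to the new margins.
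- Theorems 2 and 3 use auxiliary margins. We do not know whether similar conclusions hold when every margin is the same Poisson or geometric law.
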